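# THE COST OF NOISY LABELS IN TEMPORAL-LOGIC REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning with temporal-logic specifications computes rewards from proposition labels, which often come from imperfect detectors. We study how many noisy rollouts of length $T$ are needed to estimate a satisfaction probability to small fixed accuracy in an arbitrary environment. The noise is known, invertible, memoryless, and not fed back to the policy. When any label can be mistaken for any other, every regular specification falls into one of four decidable classes. Up to grouping time steps into blocks, the cost is subexponential exactly for Linear Temporal Logic (LTL), and at most $\exp(\tilde O(T^{1/3}))$ exactly for its fragment without Until and Since. All other LTL specifications cost between $\exp(\Omega(T^{2/5}))$ and $\exp(\tilde O(T^{1/2}))$. One Until operator attains the exponent $1/2$, and infinitely many exponents occur below it. For detectors that only miss events, we characterize horizon-free estimation among regular specifications that ignore uneventful steps. The upper bounds come from denoised rewards and extend to infinite-horizon LTL objectives under bounded settling times.

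## 1 INTRODUCTION

Temporal logic lets a designer state a reinforcement learning (RL) task through propositions such as "the goal is reached" or "a hazard is touched." An automaton reads these propositions along a rollout and produces rewards. The construction assumes that the labels are correct. One wrong label can reverse the verdict on a rollout, and a long rollout contains many wrong labels.

RACE (Anonymous, 2026) illustrates the difficulty. It trains a discriminator to predict whether the automaton will accept later in the rollout, and its performance drops sharply when 10% of the labels are corrupted. Its authors leave open how to keep automaton progress and rewards reliable under such noise. Inverting the noise at every step gives an unbiased reward, but the variance can be exponential in the horizon.

In this paper, we determine when that exponential cost can be avoided. We consider known, invertible, memoryless noise on the labels used for reward, and we place no restriction on the environment. If all confusions between labels are possible, the cost at small fixed accuracy is governed by the logical form of the specification (Theorem 1). Three boundaries are identified exactly: bounded cost, cost $\exp(\tilde O(T^{1/3}))$, and subexponential cost. Within LTL, infinitely many exponents occur, and the largest is $1/2$ (Theorem 2). If events can be missed but never invented, sequencing, recurrence, and avoidance tasks have denoised rewards whose range does not depend on the horizon (Theorem 3).

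To construct the rewards, we smooth the specification slightly before inverting the noise. To prove the lower bounds, we use the syntactic semigroup of the specification to build environments that differ in satisfaction probability but produce almost identical observations.

These results separate the two parts of the question raised by RACE. For its running task, estimating the accepting-visit label of the round-robin automaton requires $\exp(\Omega(T))$ rollouts in the worst case. A reward built directly from the formula needs only $\exp(\tilde O(T^{1/3}))$ rollouts (Section 5).

## 2 RELATED WORK

Sample-complexity results for LTL objectives generally assume exact labels (Yang et al., 2021; Perez et al., 2024). Work on noisy reward machines tracks beliefs over automaton states (Li et al., 2024; Parac et al., 2026). We ask what any method can recover when the process generating the true labels is unknown. Inverting the noise on a single label is standard (Natarajan et al., 2013).

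The closest statistical work concerns population recovery (Dvir et al., 2012; Moitra & Saks, 2013), which estimates the probability of one string. In our terms, this is the specification $\mathsf G\neg b$. Polyanskiy et al. (2017) and De et al. (2017) show that at fixed accuracy it costs $\exp(\Theta(T^{1/3}))$ samples under bit flips, and a number independent of $T$ under erasures. We identify the regular specifications that share these rates and bound the cost of all the others.

The closest classification is the quantum query trichotomy of Aaronson et al. (2019). We use their algorithm for the exponent $1/2$ and borrow their grouping of letters into blocks. Query complexity assigns the same exponent to all nontrivial LTL formulas, whereas label noise separates them. Our lower bounds adapt the dual polynomial of Špalek (2008) and the composition idea of Bun & Thaler (2013) and Sherstov (2013).

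## 3 BACKGROUND AND PROBLEM SETUP

### 3.1 Specifications

Let $\Sigma$ be a finite label alphabet. A finite-trace specification is a regular language $L\subseteq\Sigma^*$. LTL uses Boolean connectives, next $\mathsf X$, eventually $\mathsf F$, and until $\mathsf U$, with $\mathsf G=\neg\mathsf F\neg$. We also allow their past counterparts: previous $\mathsf Y$, once $\mathsf P$, and since $\mathsf S$. A formula is *unary* if it contains neither $\mathsf U$ nor $\mathsf S$.

The time index is known without error, so conditions such as "at every even step" should add no cost. The following definition accounts for this.

**Definition 1 (Specification classes).** *A regular language $L$ is*

- *local if, for some $d$, membership among words of each given length depends only on the first and last $d$ letters;*
- *unary if, for some $d$ and every word $z$ with $|z|<d$, the language $\{u\in(\Sigma^d)^+:uz\in L\}$ is defined by a unary formula over the alphabet $\Sigma^d$;*
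- *temporal if the same holds with arbitrary LTL formulas.*

**Running task.** The FlatWorld task used in RACE is
$$\mathsf{GF}\big(\mathtt y\wedge\mathsf{XF}(\mathtt g\wedge\mathsf{XF}\,\mathtt r)\big)\wedge\mathsf G\neg\mathtt b .$$
Its labels are four colors and a blank $\bot$. The formula is unary, as are all the benchmark formulas of that paper. Section 5 treats its infinite-trace semantics.

### 3.2 Rollouts with Noisy Labels

A rollout produces a true trace $w\in\Sigma^T$, the labels of its successive states. The learner receives one noisy copy $\tilde w$. Given the rollout, the letters $\tilde w_t\sim W(\cdot\mid w_t)$ are independent. The stochastic matrix $W$ is known and invertible. We write $\mathbb E_w$ for expectation over this noise and study two cases.

- **Two-sided noise.** Every entry of $W$ is positive.
- **Missed detections.** Each non-blank letter becomes $\bot$ with probability $\xi\in(0,1)$. No other errors occur.

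The policy may use its own sensors, but it does not act on $\tilde w$. Appendix E shows that estimation can be impossible without this condition.

**Definition 2 (Sample complexity).** *$N_L(T,\varepsilon)$ is the least $N$ with the following property. For each $n\le T$, some estimator takes $N$ independent noisy traces from any unknown law $\mu$ on $\Sigma^n$ and returns $\mu(L)$ within $\varepsilon$ with probability at least $2/3$.*

**Definition 3 (Denoised reward).** *A function $\widehat R$ is an $\varepsilon$-denoised reward for $L$ with cost $K\ge1$ if, for every $w\in\Sigma^T$,*
$$\big|\mathbb E_w\widehat R(\tilde w)-\mathbf 1_L(w)\big|\le\varepsilon,\qquad \mathbb E_w\widehat R(\tilde w)^2\le K .$$

Such a reward is valid for every environment and policy at once. By Chebyshev's inequality, averaging it over $O(K/\varepsilon^2)$ rollouts gives accuracy $2\varepsilon$.

Unless stated otherwise, implicit constants depend on the specification, $W$, and $\varepsilon$. The notation $\tilde O$ hides powers of the logarithm of the horizon.

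## 4 DENOISING TEMPORAL-LOGIC REWARDS

### 4.1 Two-Sided Noise

**Theorem 1 (Classification).** *Let $L$ be regular and let $W$ be two-sided. There is $\varepsilon_L>0$ such that, for every fixed $0<\varepsilon<\varepsilon_L$, the following hold as $T\to\infty$.*

| Class of $L$ | $\log N_L(T,\varepsilon)$ | Example |
|---|---|---|
| local | $O(1)$ | $\mathsf Xa$ |
| unary, not local | $\Omega(T^{1/3})$ and $\tilde O(T^{1/3})$ | $\mathsf Fa\wedge\mathsf G\neg b$ |
| temporal, not unary | $\Omega(T^{2/5})$ and $\tilde O(T^{1/2})$ | $\mathsf G(a\to(\neg b\,\mathsf U\,c))$ |
| not temporal | $\Theta(T)$ | an even number of $a$'s |

*The upper bounds are achieved by denoised rewards. The class of $L$ is decidable from a finite automaton for $L$.*

**Reward construction.** A unary formula is a sum of polynomially many indicators $\mathbf 1\{V=0\}$, where $V$ counts violations of constraints on nearby letters. We replace each indicator by $\Phi_m(V)$, where
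$$\Phi_m(x)=\left(\frac{\sin 2\sqrt x}{2\sqrt x}\right)^m,\qquad \Phi_m(0)=1, \tag{1}$$
and then invert the noise exactly. The derivatives of $\Phi_m$ decay factorially, which suppresses the interactions among many labels that make inversion expensive.

Suppose each label is replaced by a uniformly chosen wrong one with probability $\xi\le1/4$. The resulting cost is
$$(T+1)^{O(1)}\exp\!\Big(O\big((\xi T)^{1/3}\log^{4/3}(2T/\varepsilon)\big)\Big), \tag{2}$$
with constants depending only on the formula and alphabet. The exponent thus scales with the cube root of the expected number of wrong labels.

**Connection to policy learning.** Both directions of the classification transfer to choosing a policy.

**Proposition 1 (Policy selection).**

1. *Given an $\varepsilon$-denoised reward of cost $K$ and a finite policy class $\Pi$, a total of $O(|\Pi|K\varepsilon^{-2}\log(2|\Pi|/\delta))$ rollouts suffices to find a $4\varepsilon$-optimal member of $\Pi$ with probability $1-\delta$.*
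2. *Every sample lower bound in this paper also holds for choosing the better of two policies whose values differ by a constant. It holds for learners that sample rollouts from the initial state of a fully observed finite MDP, of unrestricted size, with unknown dynamics and labeling.*

### 4.2 Exponents Within LTL

The range in the third row of Theorem 1 cannot be replaced by a single exponent.

Consider $k$ switches, initially off. The letter $a_i$ turns switch $i$ on and is legal only when it is off. The letter $b_i$ does the reverse. An inspection $\#$ is legal only when an even number of switches are on. Blanks are always legal. Let $L_k$ contain the words all of whose letters are legal.

**Theorem 2 (Infinitely many exponents).** *Assume two-sided noise and fix $0<\varepsilon<1/4$.*

1. *For $\mathsf G(a\to(\neg b\,\mathsf U\,c))$ over $\{a,b,c,\bot\}$, we have $\log N(T,\varepsilon)=\tilde\Theta(T^{1/2})$.*
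2. *Each $L_k$ is LTL-definable, and there is $c_k>0$, depending only on $k$, such that*
$$\Omega\big(T^{k/(2k+1)}\big)\le\log N_{L_k}(T,\varepsilon)\le O\big(T^{1/2-c_k}\big).$$

The lower exponents tend to $1/2$, while each upper exponent is strictly below it. Hence LTL formulas have infinitely many distinct growth exponents.

### 4.3 Missed Detections

Call the non-blank letters of a trace its *events*. An *event formula* is a unary formula whose only temporal operators are $\mathsf{XF}$ (at a later event) and $\mathsf{YP}$ (at an earlier event). It is evaluated on the sequence of events, starting at a marker placed before the first one. The running task can be written this way. A language *ignores blanks* if inserting or deleting $\bot$ never changes membership.

**Theorem 3 (Horizon-free rewards).** *Assume missed detections at rate $\xi\in(0,1)$.*

1. *For $\varepsilon\le1/2$, an event formula with $k$ temporal operators has an $\varepsilon$-denoised reward bounded in absolute value by $(2^k/\varepsilon)^{C(\xi)}$. The same reward is valid for all finite and infinite traces.*
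2. *If a regular language $L$ ignores blanks and is not defined by an event formula, then $\log N_L(T,\varepsilon)=\Omega(T^{1/3})$ for all sufficiently small fixed $\varepsilon$.*

The reward deletes further events at several rates, evaluates the original formula on each result, and combines the verdicts with fixed signed weights. This is simulation–extrapolation (Cook & Stefanski, 1994). As in lossy population recovery, the analysis uses analytic continuation.

## 5 CONSEQUENCES FOR INFINITE-HORIZON TASKS

**Rewards from the formula.** Every LTL formula on infinite traces is equivalent to a Boolean combination of formulas $\mathsf{GF}\psi_i$, where each $\psi_i$ refers only to the present and past (Lichtenstein et al., 1985). For the running task, take the conjunction of $\mathsf{GF}(x\wedge\neg\mathsf{YP}\,\mathtt b)$ over $x\in\{\mathtt y,\mathtt g,\mathtt r\}$.

Fix such a representation. A policy class has *settling time* $H$ if the following hold for every policy and every $i$.

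- Given $\mathsf{GF}\psi_i$, the expected wait for $\psi_i$ from any fixed time is at most $H$.
- Given $\neg\mathsf{GF}\psi_i$, the expected last time at which $\psi_i$ holds (zero if none) is at most $H$.

These are the analogues of assumptions B1 and B2′ in RACE.

**Corollary 1 (Learning LTL objectives).** *Fix an LTL formula and $0<\varepsilon<1/4$. Let $\Pi$ be finite with known settling time $H$. Under two-sided noise, an $\varepsilon$-optimal member of $\Pi$ can be found with probability $2/3$ from*
$$|\Pi|\log(2|\Pi|)\exp\big(\tilde O(H^{1/2})\big)$$
*rollouts of length $O(H)$. If the $\psi_i$ are unary, the exponent improves to $1/3$. Neither exponent can be lowered in general. For the running task under missed detections, $O(|\Pi|\log(2|\Pi|))$ rollouts suffice, independently of $H$.*

**Rewards from the automaton.** The round-robin automaton for the running task has states $0,1,2$, which wait for $\mathtt y,\mathtt g,\mathtt r$ in turn. Its accepting state $3$ has the same outgoing transitions as state $0$, and $\mathtt b$ leads to a sink. RACE's label $Y_t$ records whether acceptance occurs during $[t,T]$.

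**Proposition 2 (Cost of automaton progress).** *For this automaton and $t=\lceil T/2\rceil$, estimating $\mathbb E[Y_t]$ within $1/4$ requires $\exp(\Omega(T))$ rollouts in the worst case, under either noise model.*

The automaton's state can encode a parity that is irrelevant to the formula. Rewards that depend on this state inherit the cost of recovering that parity.

## 6 CONCLUSION

Under known two-sided label noise, the logical form of a regular specification governs its statistical cost. Up to blocking, unary temporal logic is exactly the class with exponent at most $1/3$, and LTL is exactly the class with subexponential cost.

**Limitations and future work.** We do not determine the exponent of each specification in the third class, or whether $2/5$ is attained. The lower bounds are worst-case and need not apply when the labeling function comes from a learnable class. We bound rollouts rather than running time and report no experiments. Unknown or temporally correlated noise is outside our model, as is a policy that acts on the same noisy readings used for its reward.

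## A CONSTRUCTING DENOISED REWARDS

### A.1 Cited Results

A function on $\Sigma^T$ has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ positions. For a finite semigroup, $\omega\ge1$ denotes an integer such that every $s^\omega$ is idempotent. The semigroup is *aperiodic* if $s^{\omega+1}=s^\omega$ for all $s$.

**Fact 1** (Schützenberger, 1965; Kamp, 1968; McNaughton & Papert, 1971). A language of nonempty finite words is LTL-definable exactly when it is recognized by a finite aperiodic semigroup.

**Fact 2** (Aaronson et al., 2019; Beals et al., 2001). For such a language $L$ and fixed $\varepsilon>0$, some $h:\Sigma^T\to[0,1]$ of degree $\tilde O(\sqrt T)$ satisfies $|h-\mathbf 1_L|\le\varepsilon$ everywhere. It is the acceptance probability of a quantum algorithm making $\tilde O(\sqrt T)$ queries.

**Fact 3** (Thérien & Wilke, 1998; Etessami et al., 2002; see Place & Segoufin, 2016). Suppose a finite semigroup satisfies
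$$(esete)^\omega\,t\,(esete)^\omega=(esete)^\omega \tag{3}$$
for all $s,t$ and all idempotents $e$. Then every language it recognizes is defined by a unary formula. If it satisfies $(st)^\omega t(st)^\omega=(st)^\omega$, the operators $\mathsf{XF}$ and $\mathsf{YP}$ suffice.

### A.2 A Norm That Controls Variance

Fix $w\in\Sigma^T$. Every $h:\Sigma^T\to\mathbb R$ has a unique expansion
$$h(u)=\sum_{I,\sigma}c_{I,\sigma}\prod_{t\in I}\mathbf 1\{u_t=\sigma_t\},\qquad c_{I,\sigma}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}h(w^{J,\sigma}). \tag{4}$$
Here $I\subseteq\{1,\dots,T\}$, $\sigma_t\ne w_t$ for $t\in I$, and $w^{J,\sigma}$ replaces $w_t$ by $\sigma_t$ for $t\in J$. Define the Euclidean norm
$$\|h\|_{w,v}^2=\sum_{I,\sigma}v^{|I|}c_{I,\sigma}^2 .$$
It increases with $v$. It is multiplicative for functions of disjoint sets of positions.

**Lemma 1.**

1. *There is a unique $\widehat h$ with $\mathbb E_w\widehat h=h(w)$ for all $w$. For a constant $v_W$ depending only on $W$, it satisfies $\mathbb E_w\widehat h^2\le\|h\|_{w,v_W}^2$.*
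2. *If $|h|\le1$, then $\|h\|^2_{w,v}\le(1+4v|\Sigma|)^T$. If $h$ also has degree at most $D$, then $\|h\|_{w,v}^2\le(1+4v|\Sigma|T)^D$.*
3. *For $v\ge1$, $\|hh'\|_{w,v}\le\|h\|_{w,3v}\|h'\|_{w,3v}$.*

*Proof.* (1) Existence and uniqueness follow from invertibility of $W^{\otimes T}$. Let $z_\sigma$ be the unbiased estimate of the indicator of letter $\sigma$ from one noisy letter. Then $\widehat h$ is obtained from (4) by replacing each indicator with $z_{\sigma_t}(\tilde w_t)$.

Under $\mathbb E_w$, these factors have mean zero and are independent across positions. Terms with different $I$ are therefore orthogonal. Cauchy–Schwarz over $\sigma$, for each $I$, gives the bound with
$$v_W=\max_{\tau\in\Sigma}\ \mathbb E_\tau\sum_{\sigma\ne\tau}z_\sigma^2 .$$

(2) We have $|c_{I,\sigma}|\le2^{|I|}$, and this coefficient vanishes when $|I|$ exceeds the degree. Hence $\|h\|_{w,v}^2\le\sum_{j\le D}\binom Tj(4v|\Sigma|)^j$, which gives both bounds.

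(3) The coefficient of $(I,\sigma)$ in $hh'$ is a sum of $3^{|I|}$ products of coefficients, indexed by pairs with $J\cup J'=I$. Apply Cauchy–Schwarz and use $(3v)^{|I|}\le(3v)^{|J|+|J'|}$. Each pair of monomials contributes to at most one $(I,\sigma)$, so summing proves the claim. □

### A.3 Conjunctions of Local Constraints

**Lemma 2.** *Suppose that, for each position $t$, a constraint depends only on letters within distance $r$ of $t$. Let $V$ count the violated constraints. Then $|\Phi_m(V)-\mathbf 1\{V=0\}|\le2^{-m}$, and for every $w$,*
$$\|\Phi_m(V)\|_{w,v}\le\exp\big(C(vT)^{1/3}m^{4/3}\big),$$
*where $C$ depends only on $r$, $|\Sigma|$, and $\max\{1,v\}$.*

*Proof.* The error bound follows from (1), since $V$ is a nonnegative integer.

Put $g(x)=\cos\sqrt x$. For $j\ge1$, let $Z_j$ have density proportional to $(1-z^2)^{j-1}$ on $[-1,1]$. Then $\mathbb EZ_j^{2i}=\prod_{l=0}^{i-1}\frac{2l+1}{2l+2j+1}$, and comparing power series gives Poisson's formula
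$$g^{(j)}(x)=(-1)^j\frac{j!}{(2j)!}\,\mathbb E\cos(Z_j\sqrt x).$$
Thus $|g^{(j)}|\le1/j!$ on $[0,\infty)$. Also $\Phi_m(x)=\mathbb E\,g(U^2x)$, where $U$ is a sum of $m$ independent uniform variables on $[-2,2]$. Consequently,
$$|\Phi_m^{(j)}(x)|\le(4m^2)^j/j!\qquad(x\ge0). \tag{5}$$

Fix $(I,\sigma)$. Form $I'\subseteq I$ by repeatedly selecting the smallest remaining position $t$ and discarding all positions in $[t,t+2r]$. Write $j=|I'|$. Then $|I|\le(2r+1)j$, and no constraint involves two positions of $I'$.

In the alternating sum (4), fix $J\setminus I'$. The count is then additive in the remaining changes:
$$V(w^{J,\sigma})=x_0+\sum_{t\in J\cap I'}\delta_t,\qquad|\delta_t|\le2r+1 .$$
Up to sign, the sum over $J\cap I'$ equals
$$\Big(\prod_{t\in I'}\delta_t\Big)\int_{[0,1]^j}\Phi_m^{(j)}\Big(x_0+\sum_t\theta_t\delta_t\Big)\,d\theta .$$
The argument is a convex combination of values of $V$, so it is nonnegative. By (5),
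$$|c_{I,\sigma}|\le\big(2^{2r}(2r+1)\,4m^2\big)^j/j! .$$

There are at most $T^j/j!$ sets $I'$ of size $j$. Each arises from at most $|\Sigma|^{(2r+1)j}$ pairs $(I,\sigma)$, and $v^{|I|}\le(v\max\{1,v\}^{2r})^j$. The squared norm is therefore at most $\sum_j(C'vTm^4)^j/j!^3$. Finally,
$$\sum_jx^j/j!^3\le\Big(\sum_jx^{j/3}/j!\Big)^3=\exp(3x^{1/3}). \tag{6}$$
□

### A.4 Upper Bounds in Theorem 1

**Local and arbitrary languages.** Apply Lemma 1(1)–(2) to $h=\mathbf 1_L$. The cost is $\exp(O(T))$ in general. It is $O(1)$ when $h$ depends on a bounded number of positions.

**LTL formulas.** Apply the same lemma to the function in Fact 2. The cost is $\exp(\tilde O(\sqrt T))$.

**Unary formulas.** The following decomposition is a form of the unambiguous factorization of Schützenberger (1976). Let $\varphi$ have $k$ subformulas of the form $\mathsf F\psi$ or $\mathsf P\psi$.

The *threshold* of $\mathsf F\psi$ is the last position satisfying $\psi$, or $0$ if there is none. The threshold of $\mathsf P\psi$ is the first such position, or $T+1$. The truth of these subformulas at time $t$ is determined by comparing $t$ with their thresholds.

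For a guessed threshold vector $\theta$, let $\psi^\theta$ replace the outermost $\mathsf F$- and $\mathsf P$-subformulas of $\psi$ by those comparisons. Its truth at $t$ depends only on $t$ and the letters within distance $|\varphi|$ of $t$. Call $\theta$ *consistent* if each guessed threshold equals the threshold computed from the corresponding $\psi^\theta$. By induction on subformulas, the true vector is the only consistent one.

Consistency requires $\psi^\theta$ to hold at the guessed position, if there is one, and to fail at every position beyond it. These are local constraints. Adding the constraint that $\varphi^\theta$ holds at position $1$ gives
$$\mathbf 1\{w\models\varphi\}=\sum_\theta\mathbf 1\{V_\theta(w)=0\},$$
with $(T+1)^k$ terms.

Take $h=\sum_\theta\Phi_m(V_\theta)$ with $m=\lceil\log_2((T+1)^k/\varepsilon)\rceil$. By Lemmas 1 and 2, $\widehat h$ is $\varepsilon$-denoised with cost
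$$(T+1)^{2k}\exp\big(2C(v_WT)^{1/3}m^{4/3}\big).$$
For the symmetric noise in (2), put $\xi'=\xi/(|\Sigma|-1)$. Then $z_\sigma(y)=(\mathbf 1\{y=\sigma\}-\xi')/(1-|\Sigma|\xi')$, so $v_W\le4\xi$.

**Blocks and clocks.** For the classes in Definition 1, apply these constructions to the channel $W^{\otimes d}$. For each possible remainder $z$, multiply its reward by the unbiased estimate of $\mathbf 1\{\text{remainder}=z\}$, and sum over $z$. The two factors are independent given $w$. The bias bound is unchanged, and the cost grows by a constant factor.

Both constructions also allow propositions that depend only on the time index. For unary formulas, the constraints remain local. For LTL, append these propositions to the alphabet and fix their values in Fact 2. □

## B LOWER BOUNDS

### B.1 Hard Pairs and Policy Selection

A *hard pair* with gap $\Delta$ and distance $\tau$ consists of laws $\mu_0,\mu_1$ on words of one length. They satisfy $|\mu_0(L)-\mu_1(L)|\ge\Delta$, while their noisy laws have total variation distance at most $\tau$. An estimator with accuracy $\varepsilon<\Delta/2$ distinguishes them with probability $2/3$, so it needs $N\ge1/(3\tau)$ samples. All our lower bounds have this form.

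*Proof of Proposition 1.* For (1), estimate each policy's mean reward within $\varepsilon$ by a median of means, with failure probability $\delta/|\Pi|$. Choose the largest estimate.

For (2), let $\kappa\in\{0,1\}$ be unknown. The first action $i\in\{0,1\}$ draws $w\sim\mu_{i\oplus\kappa}$, and later actions have no effect. At time $t$ the state is $(w,t,j)$, with label $w_t$, where $j$ is drawn afresh and uniformly from $\{1,\dots,J\}$. Rename these states by a uniformly random permutation.

Until a state repeats, the observed names are uniformly random distinct names, independent of the traces. A repetition in $N$ rollouts has probability at most $N^2T/J$. Coupling rollouts one at a time, the learner's observations for the two values of $\kappa$ have distance at most $N\tau+2N^2T/J$. Taking $J$ arbitrarily large gives $N\ge1/(3\tau)$. □

### B.2 Building Hard Pairs

**Lemma 3 (Hiding a product).** *Assign words $[g]$ of a common length to the elements of a finite group. Suppose their noisy laws all dominate $\beta P$, for some probability law $P$ and $\beta>0$. Draw $g_1,\dots,g_n$ uniformly, conditional on their product. For any two values of the product, the noisy laws of $[g_1]\cdots[g_n]$ have distance at most $(1-\beta)^n$.*

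*Proof.* Generate each noisy block from $P$ with probability $\beta$, and from its residual law otherwise. If some block uses $P$, the group elements of the blocks that do not are independent and uniform, whatever the product. □

The hypothesis holds in both noise models, since some output word is possible for every input block.

**Lemma 4 (Hiding a rare component).** *Let $P_0,P_1$ be laws on a finite set, and put $P_\theta=(1-\theta)P_0+\theta P_1$. Let $A\ge9$, $B\ge1$, and let integers $D,n\ge1$ satisfy $ABD^2\le n$. Suppose that*
$$\chi^2(P_1\|P_0)\le\frac{n}{12A^2B^2D^3}\qquad\text{or}\qquad\|P_1-P_0\|_1\le\frac1{6ABD}.$$
*Then there are laws $\Lambda_0,\Lambda_1$ on $[0,1]$ with*
$$\Lambda_0(\{0\})\ge1-\frac4{A-1},\qquad\Lambda_1([B/n,1])=1,\qquad\Big\|\int P_\theta^{\otimes n}\,d(\Lambda_0-\Lambda_1)\Big\|_1\le2^{-D}.$$

*Proof.* On the $D+2$ nodes $0,1,A,4A,\dots,AD^2$, take weights $\rho_x$ proportional to $1/\prod_{x'\ne x}(x-x')$, normalized by $\rho_0=1$. These divided-difference weights annihilate polynomials of degree at most $D$. Direct calculation gives $\rho_1<0$ and
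$$|\rho_{Aj^2}|=\frac{2\,D!^2}{(Aj^2-1)(D-j)!(D+j)!}\le\frac2{(A-1)j^2}.$$
The positive and negative parts of $\rho$ thus have equal mass, at most $1+4/(A-1)$. Normalize them and multiply the nodes by $B/n$ to obtain $\Lambda_0$ and $\Lambda_1$. Their moments agree through order $D$. Their $j$th moments differ by at most $(ABD^2/n)^j$.

Expand $(P_0+\theta(P_1-P_0))^{\otimes n}$. After integration, only terms with $j>D$ factors $P_1-P_0$ remain. We use $\binom nj\le(en/j)^j$ to count them.

Under the second hypothesis, the triangle inequality bounds the $L^1$ norm by
$$\sum_{j>D}\big(eABD^2\|P_1-P_0\|_1/j\big)^j\le\sum_{j>D}2^{-j}.$$
Under the first, the densities of distinct terms are orthogonal in $L^2(P_0^{\otimes n})$. The squared $L^1$ norm is then at most
$$\sum_{j>D}\big(eA^2B^2D^4\chi^2(P_1\|P_0)/(nj)\big)^j\le\sum_{j>D}4^{-j}.\qquad\square$$

**Lemma 5 (Hiding a fatal piece).** *For $0<\delta\le1/8$ there is $c>0$ with the following property. Let $\nu_0,\nu_1$ be laws on words of a common length, called pieces, with noisy laws $P_0,P_1$. Suppose a set of fatal pieces has probability at most $\delta/n$ under $\nu_0$ and at least $1/2$ under $\nu_1$. Let*
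$$D=\Big\lfloor c\min\big\{\sqrt n,\ (n/\chi^2(P_1\|P_0))^{1/3}\big\}\Big\rfloor,$$
*or let $D=\lfloor c\sqrt n\rfloor$ if $\|P_1-P_0\|_1\le1/n$. If $D\ge1$, there are laws $\mu_0,\mu_1$ on concatenations of $n$ pieces with noisy distance at most $2^{-D}$. The probability of no fatal piece is at least $1-2\delta$ under $\mu_0$ and at most $\delta$ under $\mu_1$.*

*Proof.* Choose $A,B$ with $4/(A-1)\le\delta$ and $e^{-B/2}\le\delta$. For small $c$, Lemma 4 applies. To sample $\mu_i$, draw $\theta\sim\Lambda_i$ and then draw $n$ independent pieces from $(1-\theta)\nu_0+\theta\nu_1$.

Under $\mu_0$, we have $\theta=0$ with probability at least $1-\delta$, and a union bound applies. Under $\mu_1$, given $\theta$, each piece is independently fatal with probability at least $B/(2n)$. □

**Dilution.** Let $u$ and $z$ be fixed words of equal length. The *dilution* of $u$ in $z^\ell$ is $z^{j-1}uz^{\ell-j}$, with $j$ uniform in $\{1,\dots,\ell\}$. Under two-sided noise, consider its noisy density relative to that of $z^\ell$. This density is an average of $\ell$ independent bounded likelihood ratios, so it has mean $1$ and variance $O(1/\ell)$.

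### B.3 Lower Bounds and Decidability in Theorem 1

Let $\eta$ be the syntactic morphism of $L$. Choose $d\ge1$ with $\eta(\Sigma^d)=\eta(\Sigma^{2d})=:S$. This is possible because subsets of a finite monoid form a finite semigroup. Then $S$ is a semigroup with $S^2=S$.

For $s\in S$, fix a word $[s]\in\Sigma^d$ of value $s$. By the definition of $\eta$, any two distinct values are separated by a *context*: a fixed prefix and suffix that put exactly one of them in $L$.

**Case 1: $S$ is not aperiodic.** Some $s^{\omega+1}$ generates a nontrivial group. Apply Lemma 3 to two distinct elements and add a separating context. This gives gap $1$ and distance $\exp(-\Omega(T))$.

**From fatal pieces to a gap.** Assume now that $S$ is aperiodic, and let $f$ be idempotent. In the finite monoid $fSf$, a product equals the identity $f$ only if every factor is invertible. Aperiodicity forces each such factor to be $f$.

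Suppose all pieces have values in $fSf$, and call a piece fatal if its value is not $f$. Apply Lemma 5 with $\delta=1/(8|S|)$. Under $\mu_0$, the total value is $f$ with probability at least $1-2\delta$. Under $\mu_1$, some fixed value $s\ne f$ has probability at least $(1-\delta)/|S|$. A context separating $s$ from $f$ gives gap at least
$$\frac{1-\delta}{|S|}-2\delta\ge\frac1{2|S|}. \tag{7}$$
We therefore take $\varepsilon_L=1/(4|S|)$.

**Case 2: $S$ is aperiodic but violates (3).** Choose a violation and put
$$f=(esete)^\omega,\qquad x=(esete)^{2\omega-1}ese,\qquad y=ete .$$
Then $f,x,y\in eSe$, $xy=f$, and $fyf\ne f$.

A piece consists of $[f]$, two independent dilutions in $[e]^\ell$, and another $[f]$. Under $\nu_0$, the two diluted values are $(x,y)$ or $(e,e)$ with equal probability, so the piece always has value $f$. Under $\nu_1$, they are $(x,e)$ or $(e,y)$ with equal probability, so the piece is fatal with probability at least $1/2$.

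Let $R,R'$ be the noisy densities of the dilutions of $[x]$ and $[y]$. Relative to the noisy law for $(e,e)$, they are independent, and
$$P_0=\tfrac12(1+RR'),\qquad P_1=\tfrac12(R+R'),\qquad P_0-P_1=\tfrac12(R-1)(R'-1).$$
Since $P_0\ge1/2$, we obtain $\chi^2(P_1\|P_0)=O(\ell^{-2})$. Take $\ell=\lceil n^{1/4}\rceil$. Lemma 5 gives $D=\Omega(\sqrt n)$ at total length $O(n^{5/4})$. Hence $\log N_L=\Omega(T^{2/5})$.

**Case 3: $S$ is aperiodic and $ese\ne e$ for some idempotent $e$.** Take $f=e$ and the deterministic pieces $[e]$ and $[ese]$. Their noisy laws have finite $\chi^2$-divergence, so Lemma 5 gives $\log N_L=\Omega(T^{1/3})$.

**Matching the classes.** If $S$ is aperiodic, Fact 1 shows that $L$ is temporal. If $S$ satisfies (3), Fact 3 shows that $L$ is unary.

Suppose $ese=e$ for all $s$ and all idempotents $e$. Every element of $S$ is a product of more than $|S|$ elements. Two prefixes of this product coincide, so the element factors as $aeb$ with $e$ idempotent and $a,b$ possibly empty. For idempotents $e,e'$ and $z\in S$,
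$$eze'=eze'ee'=ee' .$$
Thus $sts'$ does not depend on $t$, for $s,t,s'\in S$, and $L$ is local.

A language outside one of the three classes therefore violates the corresponding identity. Cases 1–3 then give the stated lower bound or a stronger one. Conversely, a language inside a class must satisfy its identity, since otherwise the lower bound would contradict Appendix A.4. Checking the three identities in $S$ decides the class. □

## C PROOF OF THEOREM 2

Both lower bounds use Lemma 5 with $\delta=1/8$. Membership will be equivalent to having no fatal piece, so the gap is at least $5/8$.

### C.1 One Until Operator

The upper bound follows from Appendix A.4. For the lower bound, use pieces $a\,u\,b$ with $u\in\{\bot,c\}^\ell$. A piece is fatal when $u$ contains no $c$.

Apply Lemma 4 to the $\ell$ letters of $u$, using the noisy laws of $\bot$ and $c$. Take $A=9$, $B=D=\lceil2\log_2n\rceil$, and $\ell$ a sufficiently large constant multiple of $D^5$.

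The mixture from $\Lambda_1$ is fatal with probability at most $e^{-B}\le n^{-2}$; use it as $\nu_0$. The mixture from $\Lambda_0$ is fatal with probability at least $1/2$; use it as $\nu_1$. Their noisy laws have $L^1$ distance at most $n^{-2}$.

Lemma 5 now gives distance $\exp(-\Omega(\sqrt n))$ at length $O(n\log^5n)$. Thus $\log N=\Omega(\sqrt T/\log^{5/2}T)$. □

### C.2 Definability and Lower Bound for $L_k$

Let $M$ be the transition monoid on the switch settings and a rejecting sink. If reading $u$ twice is legal from some setting, the second reading leaves the setting unchanged. Hence $u^2$ and $u^3$ act identically. So $M$ is aperiodic, and $L_k$ is LTL-definable.

For $x\in\{0,1\}^k$, form a piece with $k$ slots of length $\ell$, then $\#$, then $k$ more slots. If $x_i=1$, the two slots for switch $i$ contain independent dilutions of $a_i$ and $b_i$, respectively, in $\bot^\ell$. Otherwise both are blank. The piece is fatal exactly when $x$ has odd parity.

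Let $\nu_0$ and $\nu_1$ choose $x$ uniformly with even and odd parity. Let $R_i$ be the product of the two dilution densities for switch $i$. It has mean $1$ and variance $O(1/\ell)$. Relative to the noisy law for $x=0$,
$$P_0\ge2^{1-k},\qquad P_0-P_1=2^{1-k}\prod_i(1-R_i).$$
Thus $\chi^2(P_1\|P_0)=O(\ell^{-k})$. Taking $\ell=\lceil n^{1/(2k)}\rceil$ gives $D=\Omega(\sqrt n)=\Omega(T^{k/(2k+1)})$. □

### C.3 Upper Bound for $L_k$

Cut the trace into $n=\lceil T/\ell\rceil$ segments $u_1,\dots,u_n$ of length at most $\ell\ge2$. Call a segment *viable* if it is legal from some switch setting. We separately approximate viability of all segments and compatibility between them. Throughout, $w$ is arbitrary and $v\ge1$ is any fixed constant.

**Viability.** For an initial setting $x$, let $s_i(t)$ be $x_i$ plus the number of $a_i$'s minus the number of $b_i$'s in the first $t$ letters of a segment $u$. Define
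$$Q(u)=\prod_{x\in\{0,1\}^k}\ \sum_t\Big[\sum_is_i(t)\big(s_i(t)-1\big)+\mathbf 1\{u_t=\#\}\Big(1-\prod_i(1-2s_i(t))\Big)^2\Big].$$
Every summand is a nonnegative integer, and $Q(u)=0$ exactly when $u$ is viable. For an integer $c$ depending only on $k$, $Q$ has degree at most $c$ and is bounded by $\ell^c$.

For each segment, toss $r=\lceil\ell^c\ln(1/\varepsilon)\rceil$ independent coins of bias $p_j=Q(u_j)/\ell^c$. Put
$$h_1=\mathbb E\,\Phi_m(\text{total number of heads}),\qquad m=\lceil\log_2(1/\varepsilon)\rceil .$$
Then $|h_1|\le1$. It equals $1$ if all segments are viable, and otherwise $|h_1|\le2\varepsilon$.

The function $h_1$ is multilinear in the $nr$ coin biases. A mixed derivative in $a$ distinct coins is an average of $a$th finite differences of $\Phi_m$. By (5), its absolute value is at most $(4m^2)^a/a!$.

Expand $h_1$ about the biases determined by $w$. A set of $a$ coins, with $a_j$ in segment $j$, contributes such a derivative times $\prod_j(p_j-p_j(w))^{a_j}$. By Lemma 1(2), this product has norm at most $\Gamma^a$, where $\Gamma=(1+4v|\Sigma|\ell)^{c/2}$.

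Each factor with $a_j>0$ vanishes at $w$. Contributions involving different sets of segments are therefore orthogonal. A fixed set of $i\ge1$ segments is involved by at most $\binom{ir}a\le(er)^a$ sets of $a$ coins, and only for $a\ge i$. With $\beta=4em^2r\Gamma=O(\ell^{3c/2})$, its total contribution has norm at most
$$\sum_{a\ge i}\beta^a/a!\le e^\beta\beta^i/i! .$$
The same bound holds for $i=0$. Summing squares and applying (6),
$$\|h_1\|_{w,v}^2\le\exp\big(2\beta+3(n\beta^2)^{1/3}\big). \tag{8}$$

**Compatibility.** Record the following data about a segment: the first and last letter of each switch, whether $\#$ occurs, and the last letter of each switch before the first $\#$.

For a viable segment, these data determine its element of $M$. The first letters fix the initial values of the switches that occur. The other switches add a constant to every parity check, so all checks pass exactly when the first does. The last letters determine the final setting.

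Let $s(u)\in M$ be the element determined by the data, chosen arbitrarily for data that no viable segment has. Fixing the at most $3k+1$ recorded positions and their letters gives a conjunction of single-letter constraints. Thus each indicator $\mathbf 1\{s(u)=g\}$ is a sum of $\ell^{O(1)}$ conjunctions.

Lemma 2 gives approximations $h_g$ to these indicators, with error at most $\varepsilon/(2n|M|)$ and norm at most $K=\exp(\tilde O(\ell^{1/3}))$. We may require $\sum_gh_g=1$ by approximating all but one more accurately and defining the last by subtraction.

By Facts 1 and 2, some $P:M^n\to[0,1]$ of degree $D=\tilde O(\sqrt n)$ approximates, within $\varepsilon$, whether $g_1\cdots g_n$ keeps the initial setting out of the sink. Put
$$h_2=\sum_{g_1,\dots,g_n}P(g_1,\dots,g_n)\prod_jh_{g_j}(u_j).$$
It differs from $P(s(u_1),\dots,s(u_n))$ by at most $(1+\varepsilon/(2n))^n-1\le\varepsilon$.

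Because $\sum_gh_g=1$, the function $h_2$ is also obtained by substituting the $h_g$ for the indicators in an expansion (4) of $P$. The triangle inequality gives
$$\|h_2\|_{w,v}\le(1+2n|M|K)^D=\exp\big(\tilde O(T^{1/2}\ell^{-1/6})\big). \tag{9}$$

**Combining the factors.** The product $h_1h_2$ is within $4\varepsilon$ of $\mathbf 1_{L_k}$. Set $\ell=\lceil T^\gamma\rceil$. By Lemma 1(1), Lemma 1(3), (8), and (9), the logarithm of its cost is
$$\tilde O\big(T^{3c\gamma/2}+T^{1/3+c\gamma}+T^{1/2-\gamma/6}\big).$$
For $\gamma=1/(12c)$, all three exponents are below $1/2$. Rescaling $\varepsilon$ completes the proof. □

## D PROOF OF THEOREM 3

**An analytic bound.** Fix a finite or infinite trace $w$. Let $F(q)$ be the probability that the formula holds when each event is independently retained with probability $q\in(0,1]$. The true verdict is $F(1)$.

Use thresholds as in Appendix A.4, with positions numbered as in $w$. For $\mathsf{XF}\psi$, take the supremum of the retained positions satisfying $\psi$, or $0$ if there are none. For $\mathsf{YP}\psi$, take their minimum, or $\infty$. The marker is always retained.

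A guessed vector $\theta$ determines the truth of each $\psi^\theta$ at each position of $w$, and it determines the verdict. Its consistency imposes three kinds of conditions:

- at most $k$ specified events are retained;
- a specified set of events is deleted;
- some specified sets contain infinitely many retained events.

The last condition has probability $0$ or $1$, independently of $q\in(0,1]$. The probability of $\theta$ is therefore identically zero or equal to $q^j(1-q)^N$, with $j\le k$ and $N<\infty$. These countably many probabilities sum to one, and $F$ is a subsum.

For complex $q$ with $\rho=1-|1-q|>0$, we have $|q|\ge\rho$ and
$$|q^j(1-q)^N|\le(|q|/\rho)^k\rho^j(1-\rho)^N .$$
The series converges absolutely, with locally bounded partial sums. Thus $F$ extends analytically to $|1-q|<1$, where
$$|F(q)|\le\big(2/(1-|1-q|)\big)^k. \tag{10}$$
The argument also permits propositions that depend on an event's time index.

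**Extrapolation.** Put $r=(1+\xi)/2$, $\delta=(1-\xi/r)/2$, and $z_i=\xi/r+i\delta/m$ for $1\le i\le m$. Define
$$G(z)=F(1-rz),\qquad b(z)=\prod_i\frac{z-z_i}{1-z_iz},\qquad\lambda_i=-\frac{b(0)}{z_ib'(z_i)} .$$
On the unit circle, $|b|=1$. The residue theorem and (10) give
$$\Big|G(0)-\sum_i\lambda_iG(z_i)\Big|=\frac1{2\pi}\Big|\oint_{|z|=1}\frac{G(z)\,b(0)}{z\,b(z)}\,dz\Big|\le\Big(\frac2{1-r}\Big)^k(1-\delta)^m .$$
This is at most $\varepsilon$ for some $m=O_\xi(k+\log(1/\varepsilon))$. Moreover,
$$\sum_i|\lambda_i|\le\sum_i\prod_{j\ne i}|z_i-z_j|^{-1}=\frac{(2m/\delta)^{m-1}}{(m-1)!}\le(2e/\delta)^m .$$

Since $rz_i\ge\xi$, we can thin $\tilde w$ further to total deletion rate $rz_i$. Let $p_i(\tilde w)$ be the probability that the result satisfies the formula. Then $\mathbb E_wp_i=G(z_i)$, and $\widehat R=\sum_i\lambda_ip_i$ proves part (1).

**Converse.** Since $L$ ignores blanks, the semigroup $S$ of Appendix B.3 is its whole syntactic monoid. If $S$ is not aperiodic, Case 1 applies unchanged.

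Otherwise, Fact 3 gives $s,t$ such that $f=(st)^\omega$ satisfies $ftf\ne f$. Put $x=(st)^{2\omega-1}s$. The piece $[f][x][t][f]$ has value $f$, while $[f]\bot^d[t][f]$ is fatal. Every observation of the second piece is possible under the first, so $\chi^2(P_1\|P_0)<\infty$. Lemma 5 and (7) give $\log N_L=\Omega(T^{1/3})$. □

## E INFINITE-HORIZON TASKS AND FEEDBACK

*Proof of Corollary 1.* For even $T$, replace each $\mathsf{GF}\psi_i$ by the statement that $\psi_i$ holds at some time in $[T/2,T]$. By Markov's inequality and the two settling conditions, each replacement changes the truth value with probability at most $2H/T$. Some $T=O(H)$ therefore makes the total error at most $\varepsilon/4$ for every policy.

The resulting label is a finite-trace LTL formula with one clock proposition. It is unary when the $\psi_i$ are, and it is an event formula for the running task. Appendices A.4 and D, together with Proposition 1(1), give the upper bounds.

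For exponent $1/3$, apply Lemma 5 with the pieces $\bot$ and $\mathtt b$, the latter fatal. Append $\mathtt{ygr}$ repeated forever. The running task holds exactly when no piece is fatal, and the settling time is at most $n+3$.

For exponent $1/2$, append infinitely many blanks to the pair in Appendix C.1. The Until formula is equivalent to $\mathsf{GF}\psi$, where the past formula $\psi$ says that the current prefix satisfies it. The truth of $\psi$ is constant during the padding, so the settling time is at most the prefix length.

In both cases the deterministic suffix carries no information, so Proposition 1(2) applies to rollouts of any length. □

*Proof of Proposition 2.* The block $\mathtt r\bot\mathtt g\mathtt y$ exchanges automaton states $1$ and $2$, while $\bot^4$ fixes both. Start with $\mathtt y$, follow it with $n=\lfloor(T-4)/8\rfloor$ blocks of these two kinds, pad with blanks, and place $\mathtt r$ at time $T$. Then $Y_{\lceil T/2\rceil}=1$ exactly when the number of exchanging blocks is odd. Lemma 3 for the group of order two gives gap $1$ and distance $\exp(-\Omega(T))$. □

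**Why feedback is excluded.** Let $w_1$ be uniform on $\{\bot,b\}$, assume two-sided noise, and suppose the policy's action reveals $\tilde w_1$ to the environment. One environment sets $w_2=w_1$. Another draws $w_2$ afresh from the conditional law of $w_1$ given $\tilde w_1$.

The observations $(\tilde w_1,\tilde w_2)$ have the same law in both environments. Writing $p=\Pr(w_1=\bot\mid\tilde w_1)$, the probabilities of $\mathsf G\neg b$ are $\mathbb E[p]$ and $\mathbb E[p^2]$, which differ. No number of rollouts of this policy can distinguish the two values.
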